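\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\zs}{z^\star}
\newcommand{\at}{\widetilde{a}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\Cvar}{\mathrm{CVaR}_\beta}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{A predictive importance sampling algorithm for risk-averse optimization, with a nearly optimal trade-off between iterations and gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
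\begin{abstract}
Adaptive importance sampling algorithms for the Conditional Value-at-Risk (CVaR) use a reduced-order model to select the scenarios whose gradients are computed. For strongly convex losses they are known to converge linearly, but only on a smoothed problem and at a rate that degenerates with the smoothing parameter. We propose to sample the risk region of the next iterate, which the reduced model predicts on a random subspace. With or without smoothing, the error bound of the resulting algorithm halves every $\lceil 16\sqrt\kappa\rceil$ iterations, where $\kappa$ is the condition number of the losses, whatever the confidence level $\beta$. The sample sizes are explicit. At the price of $O(R)$ further iterations, the leading term of the number of gradient evaluations is only $O\big(1+\log(3/(1-\beta))/((1-\beta)R^2)\big)$ times that of a risk-neutral problem. A lower bound for randomized algorithms shows that, at small tolerances, this trade-off is optimal up to the logarithm.
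\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the risk-averse problem
\begin{equation}\label{eq:model}
\min_{z\in\C}\ \Cvar[f(z,\xi)].
\end{equation}
Here $\C$ is a closed convex set in a separable Hilbert space $(\Z,(\cdot,\cdot))$, the random input $\xi$ has law $\rho$ on a set $\Gamma$, and $\Cvar$ is the average over the worst fraction
\[p:=1-\beta\in(0,1)\]
of the outcomes. Each loss $f(\cdot,\xi)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/\mu$. Let $\sigma$ bound the gradients of the losses at the solution. If $\Cvar$ is replaced by the expectation, stochastic gradient methods reach a small root mean square error $\delta$ with a number of gradient evaluations of order
\[N:=\frac{\sigma^2}{\mu^2\delta^2}.\]
In \eqref{eq:model} only a fraction $p$ of the samples contributes to the gradient, so plain Monte Carlo sampling costs $N/p$.

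Pieraccini and Vanzan \cite{PV} address this loss by adding importance sampling to the adaptive sampling algorithm of \cite{Beiser}. A cheap reduced-order model (ROM) of the values of $f$ locates the risk region of the current iterate, as in \cite{HKTW}, and full-order gradients are computed only there. Their main result \cite[Theorem 3]{PV} is linear convergence in expectation for a version of \eqref{eq:model} smoothed with a parameter $\varepsilon>0$. It assumes uniformly bounded gradients, unique exact and sampled smoothed quantiles, and a condition on the samples that involves the exact gradient. The rate degenerates as $\varepsilon\to0$, and the saving due to importance sampling is not part of the theorem.

\subsection{Contributions and related works}
Our first contribution is an algorithm with a stronger convergence theorem (Theorem \ref{thm:main}). Its error bound halves every $\lceil16\sqrt\kappa\rceil$ iterations, uniformly in $\beta$ and in $\varepsilon\ge0$. The sample sizes are explicit, the loss distribution may have atoms and non-unique quantiles, and the gradients need to be bounded only at the solution. Moreover, for each $R\in[1,3/p]$, the error $\delta$ is reached from an initial error $\delta_0$ with
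\begin{equation}\label{eq:intro}
O\Big(\sqrt\kappa\log\frac{\delta_0}{\delta}+R\Big)\ \text{ iterations and }\
O\Big(N+\frac{N\log(3/p)}{pR^2}\Big)\ \text{ gradient evaluations},
\end{equation}
up to an additive term in the second count that is logarithmic in $1/\delta$. Thus about $p^{-1/2}$ additional iterations remove the whole factor $1/p$. As in \cite{PV}, ROM evaluations are not charged; Remark \ref{rmk:cost} states how many are used.

Our second contribution is a lower bound (Theorem \ref{thm:lower}). Once $N$ exceeds a multiple of $p^{-3/2}$, every randomized algorithm that computes its gradients in $B$ batches needs at least a multiple of $N+N/(pB^2)$ of them. This holds for any positive ROM tolerance and any finite number of ROM calls. In particular, no algorithm has both a linear rate and a gradient cost $O(N)$ with constants independent of $\beta$.

Earlier works control one of the two counts in \eqref{eq:intro}. For finitely many scenarios, Lan and Zhang \cite{LZ} obtain $O(\sqrt\kappa\log(1/\delta))$ iterations by linearizing the losses inside the risk measure, an idea going back to \cite[Section 2.3]{Nes}. They use the gradient of every scenario in each iteration, which here means about $N/p$ gradients. For convex Lipschitz losses, Levy et al.\ \cite{Levy} obtain a cost proportional to $1/p$ and prove that this is unavoidable when every sample is charged. Carmon and Hausler \cite{CH}, building on \cite{CJJS}, use function values to importance sample the gradients inside small balls. Their number of resampling stages grows like a power of the inverse tolerance. Sampling distributions are also learned through dual updates in \cite{Curi} and in the recent Bregman proximal point method of Asness et al.\ \cite{Asness}, which is proved to converge for convex losses. To our knowledge, neither the trade-off \eqref{eq:intro} nor the matching lower bound was known.

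Several tools are borrowed. The outer iteration adapts the accelerated mirror-prox scheme \cite{CLO}, with dual smoothing \cite{Nes05}, restarts \cite{GL} and the inner linearization just mentioned. The analysis of the random subspace uses the barrier method of \cite{BSS} with the potential of \cite{ALO,LS}. That a uniform sample represents most vectors of a family is a theme of \cite{Cohen}. The lower bound combines chain-structured losses hidden by random permutations \cite{Nes,CJJS}, random embeddings \cite{WS}, and a pointer chasing argument of the kind used in parallel query complexity, see, e.g., \cite{CGV}.

Section \ref{sec:setting} fixes the setting and explains why a gradient step cannot converge uniformly in $\varepsilon$. Section \ref{sec:alg} builds the biasing densities, states the algorithm and analyzes it. Section \ref{sec:lower} proves the lower bound. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

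\section{Problem setting}\label{sec:setting}
\subsection{Conditional Value-At-Risk}
Let $g:\setR\to\setR$ be convex and equal to $(\cdot)^+$ outside a bounded interval. For $X\in L^1_\rho$ we set
\[\mathcal R[X]:=\min_{t\in\setR}\Big\{t+\frac1p\E_\rho[g(X-t)]\Big\},\qquad \Fhat(z):=\mathcal R[f(z,\cdot)].\]
The choice $g=(\cdot)^+$ gives $\mathcal R=\Cvar$ \cite{RU}, while the smoothing $g_\varepsilon$ of \cite{KS} gives the objective of \cite{PV}. We minimize $\Fhat$ over $\C$, and no constant below depends on $g$.

The conjugate $g^*$ has domain $[0,1]$ and is continuous there. We use the dual representation (cf.\ \cite{BT})
\begin{equation}\label{eq:dual}
\mathcal R[X]=\max_{q\in\Q}\E_\rho\Big[qX-\frac{g^*(pq)}p\Big],\qquad \Q:=\{q:\ 0\le q\le 1/p,\ \E_\rho[q]=1\}.
\end{equation}
Indeed, ``$\ge$'' is the Fenchel--Young inequality. At a minimizer $t^\star$ the one-sided derivatives satisfy $\E_\rho[g'_-(X-t^\star)]\le p\le\E_\rho[g'_+(X-t^\star)]$, so a convex combination of $g'_\pm(X-t^\star)/p$ lies in $\Q$ and gives equality. It follows that, for every maximizer $q$ and almost every $\xi$,
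\begin{equation}\label{eq:pointwise}
q(\xi)\ \text{ maximizes the concave map }\ \theta\mapsto\theta\,(X(\xi)-t^\star)-g^*(p\theta)/p\ \text{ on }[0,1/p].
\end{equation}

\subsection{Losses and reduced-order models}
\begin{ass}\label{ass:f}
For almost every $\xi$, the map $f(\cdot,\xi)$ is $\mu$-strongly convex on $\Z$ and has an $L$-Lipschitz gradient. For each $z$, both $f(z,\cdot)$ and $\nabla f(z,\cdot)$ are integrable. The minimizer $\zs$ of $\Fhat$ on $\C$ satisfies $\|\nabla f(\zs,\cdot)\|\le\sigma$ almost everywhere, with $\sigma>0$, and we are given $z_0\in\C$ with $\|z_0-\zs\|\le\delta_0$.
\end{ass}
The minimizer exists and is unique because, by \eqref{eq:dual}, $\Fhat$ is strongly convex and lower semicontinuous. Intersecting $\C$ with the closed ball of radius $\delta_0$ around $z_0$ does not change $\zs$. We therefore take $\C$ bounded, and denote by $\mathcal P$ the projection onto it.

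\begin{ass}\label{ass:rom}
For a prescribed tolerance $e>0$, we can evaluate a measurable function $f_r$ such that, for almost every $\xi$, $|f_r(z,\xi)-f(z,\xi)|\le e$ for all $z$.
\end{ass}
The ROM supplies values only. Since $f_r=f$ is admissible, Assumption \ref{ass:rom} does not restrict the problems to which the convergence result applies. Its role is to separate cheap evaluations from expensive ones.

\subsection{Challenges associated with a uniform convergence rate}
The step size in \cite{PV} is governed by the Lipschitz constant of $\nabla\Fhat$. The proof of \cite[Lemma 2]{PV} bounds it by a multiple of $(L+C_f^2/\varepsilon)/p$, where $C_f$ bounds all gradients. The dependence on $\varepsilon$ is real. Take $\Z=\setR^2$, $\beta=1/2$ and $f=\frac\mu2\|z\|^2\pm\sigma z^{(1)}$ with equally likely signs. If $g_\varepsilon'(x)+g_\varepsilon'(-x)=1$, then
\[\Fhat(z)=\frac\mu2\|z\|^2+g_\varepsilon(\sigma z^{(1)})+g_\varepsilon(-\sigma z^{(1)}).\]
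The Hessian at the solution has eigenvalues $\mu$ and $\mu+2\sigma^2g_\varepsilon''(0)$, and $g_\varepsilon''(0)$ is of order $1/\varepsilon$. Even with exact gradients, a stable fixed step then needs of the order of $\sigma^2/(\mu\varepsilon)$ iterations to halve $z^{(2)}$. The smoothing error is only known to be $O(\sqrt\varepsilon)$ in general \cite{KS}, so this leads to $\delta^{-2}$ iterations for \eqref{eq:model}.

The cause is that a very short step can change the risk region completely. Linearizing all the losses anticipates this change, but requires all their gradients. We shall anticipate it only along the span of a sample of gradients, where the ROM suffices.

\section{A predictive importance sampling algorithm}\label{sec:alg}
\subsection{Importance sampling}
Biasing densities will be supported on a pool $S=(\xi_1,\dots,\xi_n)$ of independent samples from $\rho$. We identify functions on $S$ with $n$-tuples. We write $\E_S$ and $\PP_S$ for the uniform average and probability on $S$, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the associated Lebesgue norms. Let $\Q_S$ be defined as $\Q$, with $\E_S$ in place of $\E_\rho$. To sample from $q\in\Q_S$ means to pick $\xi_i$ with probability $q_i/n$. For $q,q'\in\Q_S$,
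\begin{equation}\label{eq:norms}
|q|_2^2\le1/p,\qquad |q-q'|_1\le2,\qquad|q-q'|_\infty\le1/p,\qquad|q-q'|_2^2\le2/p.
\end{equation}
Given $\gamma>0$, define
\[\Omega(q):=\frac1p\E_S[g^*(pq)]+\frac\gamma2|q|_2^2,\qquad J(z):=\max_{q\in\Q_S}\big\{\E_S[qf(z,\cdot)]-\Omega(q)\big\}.\]
For $X\in\setR^n$, let $q[X]$ be the maximizer of $\E_S[qX]-\Omega(q)$ on $\Q_S$. When $g=(\cdot)^+$ it equals $\min\{1/p,(X-t)^+/\gamma\}$ for a suitable $t$, so it is supported on a risk region of $X$. Strong concavity gives
\begin{equation}\label{eq:concave}
\E_S[q'X]-\Omega(q')\le\E_S\big[q[X]X\big]-\Omega(q[X])-\frac\gamma2\big|q'-q[X]\big|_2^2\qquad\forall q'\in\Q_S.
\end{equation}

The first lemma accounts for the error due to the pool, including the bias of the sampled quantile. The sign argument in its proof adapts one from \cite[Proposition 2]{Levy}.
\begin{lem}\label{lem:pool}
There is a random variable $Y$, with $\E[Y^2]\le4\sigma^2/(pn)$, such that almost surely
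\[J(x)-J(\zs)\ge\frac\mu4\|x-\zs\|^2-\frac{Y^2}\mu-\frac\gamma{2p}\qquad\forall x\in\C.\]
\end{lem}
\begin{pf}
The function $\E_\rho[qf(z,\cdot)-g^*(pq)/p]$ is convex in $z\in\C$. In $q$ it is concave and upper semicontinuous on the weak$^*$ compact convex set $\Q$. Under these conditions the infimum and the maximum commute \cite{Fan}, so there is a saddle point $(\zs,q^\star)$. Put $X=f(\zs,\cdot)$ and $a^\star=\nabla f(\zs,\cdot)$. Then $q^\star$ satisfies \eqref{eq:pointwise}, and $(\E_\rho[q^\star a^\star],x-\zs)\ge0$ for all $x\in\C$.

Among the maximizers of $\E_S[qX-g^*(pq)/p]$ on $\Q_S$, let $\widetilde q$ be closest to $q^\star|_S$ in $|\cdot|_1$. Suppose that $\widetilde q-q^\star$ has a positive and a negative entry. Move these two entries of $\widetilde q$ towards $q^\star$ by the same small amount. This preserves feasibility, does not decrease the objective by \eqref{eq:pointwise}, and reduces the distance, which is a contradiction. Hence $|\widetilde q-q^\star|_1=|1-\E_S[q^\star]|$, and
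\[\|\E_S[\widetilde qa^\star]-\E_\rho[q^\star a^\star]\|\le Y:=\sigma|1-\E_S[q^\star]|+\|\E_S[q^\star a^\star]-\E_\rho[q^\star a^\star]\|.\]
Since $\E_\rho[(q^\star)^2]\le1/p$, each term of $Y$ has second moment at most $\sigma^2/(pn)$.

By the choice of $\widetilde q$ and \eqref{eq:norms}, $J(\zs)\le\E_S[\widetilde qX]-\Omega(\widetilde q)+\gamma/(2p)$. Using $\widetilde q$ in the definition of $J(x)$, and then strong convexity, we get
\[J(x)-J(\zs)+\frac{\gamma}{2p}\ge(\E_S[\widetilde qa^\star],x-\zs)+\frac\mu2\|x-\zs\|^2\ge-Y\|x-\zs\|+\frac\mu2\|x-\zs\|^2.\]
Young's inequality concludes the proof.\qed
\end{pf}

\subsection{Construction of the ROM-based biasing density}
Fix $y\in\C$ and write $a:=\nabla f(y,\cdot)$. Let $U\subset\Z$ be a finite-dimensional subspace with orthonormal basis $\{u_j\}$ and orthogonal projector $\Pi$. The ROM approximates $\Pi a$ on the whole pool by
\begin{equation}\label{eq:fd}
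\at(\xi):=\sum_j\frac{f_r(y+\nu u_j,\xi)-f_r(y,\xi)}{\nu}\,u_j,\qquad\nu:=2\sqrt{e/L}.
\end{equation}
Each quotient differs from $(a(\xi),u_j)$ by at most $L\nu/2+2e/\nu=2\sqrt{Le}$, so
\begin{equation}\label{eq:fderr}
\|\at(\xi)-\Pi a(\xi)\|^2\le4Le\dim U.
\end{equation}

We predict the losses after a step $d$ by $f_r(y,\cdot)+(\at,d)$, and choose the step and the biasing density together. Given $v\in\C$, $\tau\in(0,1]$, $\lambda>0$ and an estimate $h\in\Z$ of the tail average of $a-\at$, we solve
\begin{equation}\label{eq:saddle}
\min_{w\in\C}\max_{q\in\Q_S}\ \E_S\big[q\,\big(f_r(y,\cdot)+(\at,d)\big)\big]-\Omega(q)+(h,d)+\frac\lambda2\|d\|^2,\qquad d:=\tau(w-v).
\end{equation}
This problem needs no further evaluation of $f$ or $f_r$. It is strongly convex and strongly concave, and its unique saddle point $(w,q)$ satisfies
\begin{equation}\label{eq:opt}
q=q\big[f_r(y,\cdot)+(\at,d)\big],\qquad w=\mathcal P\Big(v-\frac{\E_S[q\at]+h}{\lambda\tau}\Big).
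\end{equation}

The prediction is useful if a change $\Delta$ of density alters the tail average of $a$ mostly within $U$. The next result shows that uniformly sampled gradients span such a subspace. The term with $|\Delta|_\infty$ allows us to avoid a factor $\log m$, which would grow as $\delta\to0$.

\begin{prop}\label{prop:span}
Fix $S$, a map $a:S\to\Z$ with $\|a\|\le G$, and integers $m,\ell\ge1$. Let $U$ be spanned by the values of $a$ at $m$ independent uniform draws from $S$. There is a random variable $Z\ge0$, with $\E[Z]\le3^{-\ell}$, such that almost surely
\[\operatorname{dist}\big(\E_S[\Delta a],U\big)^2\lesssim\frac{\ell G^2}{m}\big(|\Delta|_2^2+Z|\Delta|_\infty^2\big)\qquad\forall\Delta\in\setR^n.\]
\end{prop}
\begin{pf}
We take $G=1$ and work in the finite-dimensional span of $a(S)$. Fix an integer $r\ge1$ and put $c_r:=8(r+1)$. The potential $\Psi(A):=\tr A^{-r}$ is convex on positive definite matrices.

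We first prove a rank-one estimate of the type in \cite{ALO} and \cite[Lemma 3.4]{LS}. For $A\succ0$ and a vector $b\ne0$, let $\phi_i(t):=(b,(A+tbb^\top)^{-i}b)$, where $|t|\phi_1(0)\le2/c_r$. In this range $A+tbb^\top\succ0$, and $\phi_1(t)=\phi_1(0)/(1+t\phi_1(0))\le\frac87\phi_1(0)$. The sequence $i\mapsto\phi_i$ is log-convex, so
\[|\phi_{r+1}'|=\sum_{i=1}^{r+1}\phi_i\phi_{r+2-i}\le(r+1)\phi_1\phi_{r+1}.\]
Thus $|\log(\phi_{r+1}(t)/\phi_{r+1}(0))|\le\frac27<\log\frac43$. The derivative of $\Psi(A+tbb^\top)$ is $-r\phi_{r+1}(t)$. For $t\ge0$ in the above range we conclude that
\begin{equation}\label{eq:rank}
\Psi(A+tbb^\top)\le\Psi(A)-\tfrac34rt\,(b,A^{-r-1}b),\qquad
\Psi(A-tbb^\top)\le\Psi(A)+\tfrac43rt\,(b,A^{-r-1}b).
\end{equation}

Let $i_1,\dots,i_m$ be the sampled indices and $a_j:=a(\xi_{i_j})$. Starting from $A_0:=3c_rI$, define
\[t_j(\xi):=\frac1{\max\{1,\,c_r(a(\xi),A_{j-1}^{-1}a(\xi))\}},\qquad
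A_j:=A_{j-1}+t_j(\xi_{i_j})a_ja_j^\top-\tfrac14\E_S[t_jaa^\top].\]
The matrix $A_j$ is the midpoint of $A_{j-1}+2t_j(\xi_{i_j})a_ja_j^\top$ and $\E_S[A_{j-1}-\frac12t_jaa^\top]$. It is therefore positive definite, and convexity and \eqref{eq:rank} give
\[\E[\Psi(A_j)\,|\,i_1,\dots,i_{j-1}]\le\Psi(A_{j-1})-\tfrac5{12}r\,\E_S\big[t_j\,(a,A_{j-1}^{-r-1}a)\big].\]
Since $\|a\|\le1$, H\"older's inequality gives $(a,A^{-r-1}a)\ge(a,A^{-1}a)^{r+1}$. The last integrand is thus at least $c_r^{-r-1}$ wherever $t_j<1$. On the other hand, convexity and $\tr(A_m-A_0)\le m$ give $\Psi(A_m)\ge\Psi(A_0)-r(3c_r)^{-r-1}m$. Together these yield
\[\frac1m\sum_{j=1}^m\E\big[\PP_S(t_j<1)\big]\le\tfrac45\,3^{-r}.\]
Let $\B_r:=\{\xi\in S:\sum_jt_j(\xi)<m/5\}$. On $\B_r$, more than $4m/5$ of the $t_j$ are smaller than one, so $\E[\PP_S(\B_r)]\le3^{-r}$. For a unit vector $u\perp U$ we have $0\le(u,A_mu)=3c_r-\frac14\sum_j\E_S[t_j(a,u)^2]$, and hence
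\begin{equation}\label{eq:good}
\E_S\big[\mathbf 1_{S\setminus\B_r}(a,u)^2\big]\le480(r+1)/m.
\end{equation}

We now use this construction for all $r\ge\ell$, with the same sample. Almost surely $\B_r$ is empty for large $r$, so $\B_\ell\subset\bigcup_{r\ge\ell}(\B_r\setminus\B_{r+1})$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[|\E_S[\Delta(a,u)]|\le\sqrt{\frac{480}m}\Big(\sqrt{\ell+1}\,|\Delta|_2+|\Delta|_\infty\sum_{r\ge\ell}\sqrt{(r+2)\PP_S(\B_r)}\Big).\]
The series has root mean square at most $\sum_{r\ge\ell}\sqrt{r+2}\,3^{-r/2}\lesssim\sqrt\ell\,3^{-\ell/2}$. Let $Z$ be its square divided by a large absolute multiple of $\ell$, and take the supremum over $u$.\qed
\end{pf}

\subsection{The algorithm}
The method runs in cycles. A cycle receives a point $z$, an error bound $\delta$, and an integer $K\ge16\sqrt\kappa$. With $N=\sigma^2/(\mu\delta)^2$, its parameters are
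\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\mu\delta^2}{128},\qquad\lambda=\frac{\mu K^2}{128},\qquad\gamma=p\eta,\qquad\ell=\Big\lceil\log\frac{3K}p\Big\rceil,\qquad n=\Big\lceil\frac{512N}p\Big\rceil,\\
M=\Big\lceil\frac{C_0}K\Big(N+\frac{\ell\kappa^2}p\Big)\Big\rceil,\qquad m=M+\Big\lceil\frac{C_0\ell N}{pK^2}\Big\rceil,\qquad e=\frac\eta{C_0Km},
\end{gathered}
\end{equation}
where $C_0$ is an absolute constant fixed in Lemma \ref{lem:rem}. The condition on $K$ means that $\lambda\ge2L$. Alg.~\ref{alg:cycle} describes a cycle. All its draws use fresh randomness and are made with replacement. The complete method is
\begin{equation}\label{eq:outer}
z_{s+1}=\textsc{Cycle}(z_s,\,2^{-s}\delta_0,\,K_s),\qquad s=0,1,\dots
\end{equation}

\begin{algorithm}
\caption{Predictive Importance Sampling: \textsc{Cycle}$(z,\delta,K)$}\label{alg:cycle}
\begin{algorithmic}[1]
\State Draw a pool $S$ of $n$ samples from $\rho$. Set $x_0=v_0=z$ and write $a^0=\nabla f(z,\cdot)$.
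\State Let $U^0$ be the span of $a^0$ at $m$ uniform draws from $S$.\label{l:pilot}
\For{$k=1,\dots,K$}
\State Set $\tau_k=2/(k+1)$ and $y_k=(1-\tau_k)x_{k-1}+\tau_kv_{k-1}$. Write $a=\nabla f(y_k,\cdot)$.
\State Let $U$ be the span of $U^0$ and of $a-a^0$ at $M$ uniform draws from $S$.\label{l:diff}
\State Compute $\at$ on $S$ from \eqref{eq:fd} with $y=y_k$.
\State Let $h$ be the mean of $a-\at$ over $M$ draws from $q^-:=q[f_r(x_{k-1},\cdot)]$.\label{l:h}
\State Let $(w_k,q)$ solve \eqref{eq:saddle} with $(y,v,\tau)=(y_k,v_{k-1},\tau_k)$.
\State Let $\ah$ be the mean of $a$ over $M$ draws from $q$.\label{l:g}
\State Set $x_k=(1-\tau_k)x_{k-1}+\tau_kw_k$ and $v_k=\mathcal P\big(v_{k-1}-\ah/(\lambda\tau_k)\big)$.
\EndFor
\State Return $x_K$.
\end{algorithmic}
\end{algorithm}

Full-order gradients are computed only at the drawn scenarios, so a cycle uses at most $m+4KM$ of them. Each iteration needs two batches. The first serves lines \ref{l:diff} and \ref{l:h}, and also line \ref{l:pilot} if $k=1$. The second serves line \ref{l:g}. The uniform sample of size $m$ is drawn only once per cycle, and this reuse is what gives the power $R^{-2}$ in \eqref{eq:intro}.

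\subsection{Convergence analysis}
We consider one cycle, under Assumptions \ref{ass:f} and \ref{ass:rom}. Its input $z\in\C$ may be random, is independent of the randomness of the cycle, and satisfies $\E\|z-\zs\|^2\le\delta^2$. All iterates lie in the bounded set $\C$, so the expectations below are finite. At iteration $k$, define
\[T\Delta:=\E_S[\Delta(a-\at)],\qquad
\zeta_k:=\max_{q',q''\in\Q_S}\Big\{\frac3\lambda\|T(q'-q'')\|^2-\frac\gamma2|q'-q''|_2^2\Big\}\ge0.\]
We collect the errors due to the ROM, the subspace and the sampling in
\[\varrho_k:=4e+2\E[\zeta_k]+\frac3\lambda\E\big[\|\ah-\E_S[qa]\|^2+\|h-Tq^-\|^2\big].\]

\begin{lem}\label{lem:step}
The quantities $D_k:=\E[J(x_k)-J(\zs)]$ satisfy
\[D_k\le(1-\tau_k)D_{k-1}+\frac{\lambda\tau_k^2}2\E\Big[\|v_{k-1}-\zs\|^2-\|v_k-\zs\|^2-\frac12\|w_k-v_k\|^2\Big]+\tau_k\eta+\varrho_k.\]
\end{lem}
\begin{pf}
We drop the index $k$ from $\tau,y,w,\zeta$. Put $d=x_k-y=\tau(w-v_{k-1})$ and $X=f_r(y,\cdot)+(\at,d)$, so that $q=q[X]$ by \eqref{eq:opt}. The affine function
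\[\psi(u):=\E_S\big[q\,\big(f(y,\cdot)+(a,u-y)\big)\big]-\Omega(q)\]
has gradient $\bar a:=\E_S[qa]$. By convexity, $\psi(u)\le\E_S[qf(u,\cdot)]-\Omega(q)\le J(u)$.

We begin with $J(x_k)$, which is attained at some $q^+\in\Q_S$. Using the Lipschitz continuity of the gradients, then \eqref{eq:concave}, and finally Young's inequality with $L\le\lambda/2$, we find
\begin{equation}\label{eq:s1}
\begin{aligned}
J(x_k)&\le\E_S[q^+X]-\Omega(q^+)+(Tq^+,d)+\frac L2\|d\|^2+e\\
&\le\psi(x_k)+(T(q^+-q),d)-\frac\gamma2|q^+-q|_2^2+\frac L2\|d\|^2+2e\\
&\le\psi(x_k)+\frac\lambda2\|d\|^2+\zeta+2e.
\end{aligned}
\end{equation}
Next, \eqref{eq:concave} applied to $f_r(x_{k-1},\cdot)$ gives $\psi(x_{k-1})\le J(x_{k-1})+2e-\frac\gamma2|q-q^-|_2^2$. Since $\psi$ is affine and $\psi(\zs)\le J(\zs)$,
\begin{equation}\label{eq:s2}
\psi(x_k)\le(1-\tau)\Big(J(x_{k-1})-\frac\gamma2|q-q^-|_2^2\Big)+\tau J(\zs)+\tau(\bar a,w-\zs)+2e.
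\end{equation}

Let $a':=\E_S[q\at]+h$. The projections that define $v_k$ and $w$ yield
\begin{align*}
(\ah,v_k-\zs)&\le\frac{\lambda\tau}2\big(\|v_{k-1}-\zs\|^2-\|v_k-\zs\|^2-\|v_k-v_{k-1}\|^2\big),\\
(a',w-v_k)&\le\frac{\lambda\tau}2\big(\|v_k-v_{k-1}\|^2-\|w-v_k\|^2-\|w-v_{k-1}\|^2\big).
\end{align*}
We add $(\ah-a',w-v_k)\le\frac1{\lambda\tau}\|\ah-a'\|^2+\frac{\lambda\tau}4\|w-v_k\|^2$ and multiply by $\tau$:
\begin{equation}\label{eq:s3}
\tau(\ah,w-\zs)+\frac\lambda2\|d\|^2\le\frac{\lambda\tau^2}2\Big(\|v_{k-1}-\zs\|^2-\|v_k-\zs\|^2-\frac12\|w-v_k\|^2\Big)+\frac{\|\ah-a'\|^2}\lambda.
\end{equation}
From $\ah-a'=(\ah-\bar a)+(Tq^--h)+T(q-q^-)$ we get
\begin{equation}\label{eq:s4}
\frac{\|\ah-a'\|^2}\lambda\le\frac3\lambda\big(\|\ah-\bar a\|^2+\|h-Tq^-\|^2\big)+\frac\gamma2|q-q^-|_2^2+\zeta.
\end{equation}
The sample that defines $\ah$ is drawn after $(w,q)$ is known, so $\E[(\ah-\bar a,w-\zs)]=0$. We now add \eqref{eq:s1}--\eqref{eq:s4} and take expectations. The terms in $|q-q^-|_2^2$ leave $\frac{\tau\gamma}2|q-q^-|_2^2$, which is at most $\tau\eta$ by \eqref{eq:norms}.\qed
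\end{pf}

\begin{lem}\label{lem:rem}
If the absolute constant $C_0$ is large enough and $\E\|y_k-\zs\|^2\le12\delta^2$, then $\varrho_k\le\eta/K$.
\end{lem}
\begin{pf}
In this proof the constants hidden in $\lesssim$ do not depend on $C_0$. Put $\omega:=\mu^2\delta^2K/C_0$. Since $\omega=128^2\lambda\eta/(C_0K)$, it is enough to show that $\lambda\varrho_k\lesssim\omega$. The choices \eqref{eq:par} give
\begin{equation}\label{eq:budget}
\lambda em\le\omega,\qquad\frac{\sigma^2+\ell L^2\delta^2/p}M\le\omega,\qquad\frac{\ell\sigma^2}m\le pK\omega=\frac{128^2}{C_0}\gamma\lambda.
\end{equation}
In particular $\lambda e\le\omega$. Since $\dim U\le2m$ and $2L\le\lambda$, \eqref{eq:fderr} gives $\|\at-\Pi a\|^2\le4\omega$ on $S$.

Conditionally on what precedes them, $\ah$ and $h$ are means of $M$ independent vectors, with expectations $\E_S[qa]$ and $Tq^-$. These vectors have norm at most $\sigma+L\|y_k-\zs\|+2\sqrt\omega$. By \eqref{eq:budget}, both sampling errors have mean square $\lesssim\omega$.

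It remains to bound $\zeta_k$. For $\Delta=q'-q''$, write
\[T\Delta=(I-\Pi)\E_S[\Delta a^0]+(I-\Pi)\E_S[\Delta(a-a^0)]+\E_S[\Delta(\Pi a-\at)].\]
The last term has norm at most $4\sqrt\omega$. We apply Proposition \ref{prop:span} to $a^0$ with $G=\sigma+L\|z-\zs\|$, conditionally on what precedes line \ref{l:pilot}. We also apply it to $a-a^0$ with $G=L\|y_k-z\|$, conditionally on what precedes line \ref{l:diff}. The resulting variables $Z_1$ and $Z_2$ have conditional means at most $3^{-\ell}\le p/K$. With \eqref{eq:norms} we obtain, for all such $\Delta$,
\[\|T\Delta\|^2\lesssim\frac{\ell\sigma^2}m|\Delta|_2^2+\Xi,\]
where
\[\Xi:=\omega+\frac{\ell\sigma^2Z_1}{mp^2}+\frac{\ell L^2}{pM}\Big(\|z-\zs\|^2\Big(1+\frac{Z_1}p\Big)+\|y_k-z\|^2\Big(1+\frac{Z_2}p\Big)\Big).\]
For large $C_0$, the last relation in \eqref{eq:budget} shows that the multiple of $|\Delta|_2^2$, including its hidden constant, is at most $\frac{\gamma\lambda}6|\Delta|_2^2$. Hence $\lambda\zeta_k\lesssim\Xi$. Each distance in $\Xi$ is determined before the corresponding $Z_i$ is drawn, and has mean square $\lesssim\delta^2$. Therefore \eqref{eq:budget} gives $\E[\Xi]\lesssim\omega$.\qed
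\end{pf}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:f} and \ref{ass:rom} hold, and let $\{z_s\}$ be generated by \eqref{eq:outer}.
\begin{enumerate}
\item[(i)] For any integers $K_s\ge16\sqrt\kappa$,
\[\E\|z_s-\zs\|^2\le4^{-s}\delta_0^2\qquad\forall s\ge0.\]
\item[(ii)] Let $0<\delta<\delta_0$ and $1\le R\le3/p$. Put $N=\sigma^2/(\mu\delta)^2$, $\bar s=\lceil\log_2(\delta_0/\delta)\rceil$ and
\[K_s=\big\lceil\max\{16\sqrt\kappa,\ 2^{-(\bar s-1-s)/2}R\}\big\rceil,\qquad0\le s<\bar s.\]
Then $\E\|z_{\bar s}-\zs\|^2\le\delta^2$. The total number of iterations is at most $17\sqrt\kappa\,\bar s+4R$, and the total number of gradient evaluations is
\begin{equation}\label{eq:cost}
\lesssim\ N+\frac{N\log(3/p)}{pR^2}+\frac{\kappa^2\bar s}p\log\frac{3\kappa}p.
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
For (i), it suffices to show that a cycle returns a point with $\E\|x_K-\zs\|^2\le\delta^2/4$. By \eqref{eq:par}, $\E[Y^2]/\mu\le\eta$ and $\gamma/(2p)\le\eta$. Lemma \ref{lem:pool} thus gives
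\[\mathcal E_k:=D_k+2\eta\ge\frac\mu4\E\|x_k-\zs\|^2\ge0.\]
We claim that, for $1\le k\le K$,
\begin{equation}\label{eq:ind}
\frac{\mathcal E_k}{\tau_k^2}+\frac\lambda2\E\|v_k-\zs\|^2+\frac\lambda4\E\|w_k-v_k\|^2\le\frac\lambda2\delta^2+\eta k(k+3)\le2\lambda\delta^2.
\end{equation}
The second inequality holds because $\eta K^2=\lambda\delta^2$ and $K\ge16$. Assume the first one for all indices $1\le j<k$. Since
\[\|w_j-\zs\|^2\le6\Big(\frac12\|v_j-\zs\|^2+\frac14\|w_j-v_j\|^2\Big),\]
both $v_j$ and $w_j$ have mean square error at most $12\delta^2$, and so has $v_0=z$. The point $y_k$ is a convex combination of these points with deterministic weights. Lemma \ref{lem:rem} therefore gives $\varrho_k\le\eta/K\le\tau_k\eta$, and Lemma \ref{lem:step} shows that the left-hand side of \eqref{eq:ind} is at most
\[\frac{1-\tau_k}{\tau_k^2}\mathcal E_{k-1}+\frac\lambda2\E\|v_{k-1}-\zs\|^2+\frac{4\eta}{\tau_k}.\]
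Now $4/\tau_k=2(k+1)$, $\tau_1=1$, and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ for $k\ge2$. This proves \eqref{eq:ind}. For $k=K$ it gives $\mathcal E_K\le8\lambda\delta^2/K^2=\mu\delta^2/16$, and (i) follows.

In (ii), the error bound follows from (i), and the iteration count from $\sum_{j\ge0}2^{-j/2}<4$. Let $j=\bar s-1-s$, and let $N_s,\ell_s$ be the parameters of cycle $s$. Then $N_s\le4^{-j}N$, and the number of gradients used in that cycle is
\[\lesssim N_s+\frac{\ell_sN_s}{pK_s^2}+K_s+\frac{\ell_s\kappa^2}p.\]
We have $\ell_s/K_s^2\lesssim2^j\log(3R/p)/R^2$. If $K_s\le R$, this follows from $K_s^2\ge2^{-j}R^2$. Otherwise it follows because $\log(3K/p)/K^2$ decreases for $K\ge1$. Moreover, $R\le3/p$ implies $\log(3R/p)\le2\log(3/p)$, $K_s\lesssim\sqrt\kappa/p$ and $\ell_s\lesssim\log(3\kappa/p)$. Summation over $j$ gives \eqref{eq:cost}.\qed
\end{pf}

\begin{rmk}\label{rmk:cost}
With $R=\sqrt{\log(3/p)/p}$ and $\delta$ small, \eqref{eq:cost} is $O(N)$, as for a risk-neutral problem. This saving is paid for in ROM work. A cycle makes at most $Kn(2m+2)$ ROM evaluations, with the tolerance $e$ of \eqref{eq:par}, and solves \eqref{eq:saddle} exactly $K$ times. For the above $R$ and small $\delta$, this amounts to $O(RN^2/p)$ evaluations in total, with a final tolerance of order $\mu\delta^2/(RN)$. We have not optimized these figures. Unlike a norm test, the rule \eqref{eq:par} also requires the constants of Assumption \ref{ass:f} to be known.
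\end{rmk}

\section{Lower bounds}\label{sec:lower}
We now show that the first two terms of \eqref{eq:cost} are necessary, up to the logarithm. We fix $g=(\cdot)^+$, $\Z=\ell^2(\mathbb N)$, $z_0=0$, the uniform law on $\Gamma=(0,1)$, and $\C=\{z:\|z\|\le\sigma/(2\mu)\}$.

A \emph{$(B,M_{\max})$-method}, with $B\ge1$, is a randomized procedure that knows these data, $\beta$, and the constants of Assumption \ref{ass:f}. It may request $f$ and $\nabla f$ at no more than $M_{\max}$ pairs $(z,\xi)$ of its choice, grouped in at most $B$ batches. Each batch may depend on all earlier answers. At any time it may also call a ROM of tolerance $e$, adaptively, at most $V$ times in total and at points with $\|z\|\le D$. The numbers $e>0$ and $V,D<\infty$ are part of the method and are otherwise arbitrary. The algorithm of Theorem \ref{thm:main}(ii) is such a method, with $B$ equal to twice its number of iterations.

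\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta\le c\delta_0$ and $N=\sigma^2/(\mu\delta)^2\ge1/c$. Suppose that a $(B,M_{\max})$-method returns $\widehat z$ with $\E\|\widehat z-\zs\|^2\le\delta^2$ for every $f$ satisfying Assumption \ref{ass:f} and every ROM of tolerance $e$. Then $M_{\max}\ge cN$. If $B^3\le cN$, then also
\[M_{\max}\ge\frac{cN}{pB^2}.\]
This remains true if the method is only required to succeed for losses with Hessian $\mu I$ and with $\|\nabla f\|\le\sigma$ on all of $\C$.
\end{thm}
\begin{pf}
Steps 1--3 prove the second bound for $p\le1/3$. Step 4 proves the first bound, which implies the second for $p>1/3$ after decreasing $c$.

\emph{Step 1: a random problem.} Put
\[H=8B,\qquad A=\Big\lfloor\frac N{200H^3}\Big\rfloor,\qquad W=\Big\lfloor\frac A{3p}\Big\rfloor,\qquad\alpha=\frac6{AH(H+1)(H+2)},\qquad\chi=\frac{\sigma\alpha}{3\mu}.\]
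For small $c$ we have $W\ge A\ge1$. Since $H\ge8$,
\begin{equation}\label{eq:sizes}
\frac N{400}\le AH^3\le\frac N{200},\qquad W\ge\frac A{6p},\qquad\frac{4\sigma}{3\mu AH^3}\le\chi\le\frac{2\sigma}{\mu AH^3}.
\end{equation}
Split $\Gamma$ into $(H+1)W$ intervals of equal length, the \emph{scenarios} $(j,i)$ with $0\le j\le H$ and $1\le i\le W$. Let $\bar d>W$ be a large integer, and label $H\bar d$ coordinates of $\Z$ by $\{1,\dots,H\}\times\{1,\dots,\bar d\}$. For $1\le j\le H$, draw a uniform permutation $\pi_j$ of $\{1,\dots,W\}$ and a uniform injection $\iota_j$ of this set into $\{1,\dots,\bar d\}$, all independently.

The \emph{links} of layer $j$ are the triples $(i,\pi_j(i),\iota_j(i))$. Such a link joins the scenarios $(j-1,i)$ and $(j,\pi_j(i))$, and it owns the coordinate $(j,\iota_j(i))$. The scenarios thus form $W$ disjoint chains with $H$ links each. We call \emph{active} the chains that start at $(0,1),\dots,(0,A)$. For a given chain, let $u_1,\dots,u_H$ be the basis vectors owned by its links, and $u_0=u_{H+1}=0$. Its scenario in layer $j$ has the loss
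\begin{equation}\label{eq:hard}
f(z,\xi)=\frac\mu2\|z\|^2+\frac\sigma3(u_j-u_{j+1},z)+b(\xi),
\end{equation}
where $b=\sigma\chi(H+1)/3$ on $(0,1),\dots,(0,A)$ and $b=0$ elsewhere. The linear part has norm at most $\sigma/2$, so $\|\nabla f\|\le\sigma$ on $\C$.

We claim that
\[\zs=\chi\sum_{\text{active chains}}\ \sum_{j=1}^H(H+1-j)\,u_j.\]
At this point, $f-\frac\mu2\|\cdot\|^2$ equals $\sigma\chi/3$ on all scenarios of the active chains and vanishes on the others. Give the scenario in layer $j$ of each active chain the mass $\theta_j=\alpha(H-j)(H-j+1)/2$. These masses sum to one. Their density $q$ is at most $\theta_0(H+1)W\le3W/A\le1/p$, so $q\in\Q$. As $q$ is supported where the loss is largest, the minorant $\E_\rho[qf(z,\cdot)]$ of $\Fhat$ is exact at the proposed point. Its gradient vanishes there, because $\theta_{j-1}-\theta_j=\alpha(H+1-j)$. This also shows that the point is an average of the linear parts times $-1/\mu$, so it lies in $\C$. The claim follows. By \eqref{eq:sizes}, $\|\zs\|^2\le A\chi^2H^3\le1600\delta^2\le\delta_0^2$, so Assumption \ref{ass:f} holds.

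Let $t:=\min\{e/\sigma,\chi/2\}$. We define $f_r$ by setting to zero, in the linear term of \eqref{eq:hard} only, the coordinates of $z$ with modulus at most $t$. Its error is at most $2\sigma t/3\le e$.

\emph{Step 2: an idealized run.} After each batch, we \emph{disclose} the links attached to the requested scenarios, at most two per request. We then disclose all the links of any layer in which more than $W/2$ links are disclosed. This second rule applies to at most $4M_{\max}/W$ layers in total. In the idealized run, full-order requests are answered correctly, while ROM answers omit the terms that belong to undisclosed links. All answers are then determined by the seed of the method and by the disclosed links. Conditionally on the history, the maps $\pi_j,\iota_j$ are therefore independent and uniform among those that agree with the disclosed links.

Fix an active chain and a batch of $M'$ requests, and condition on the history before the batch is answered. Let $j$ be the first layer in which the link of the chain is undisclosed; if there is none, nothing new can be disclosed on the chain. The chain is known up to a scenario $(j-1,i)$, and requests in layers below $j$ disclose at most one new link of it. Consider a requested scenario in a layer $j'\ge j$, and condition also on $\pi_{j+1},\dots,\pi_{j'}$. This scenario lies on the chain only if $\pi_j(i)$ takes one particular value. Layer $j$ has at least $W/2$ undisclosed links, so this has probability at most $2/W$. The requests of the batch thus disclose, in expectation, at most $1+4M'/W$ new links of the chain.

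Summing over the batches and adding the second rule, we find that the expected number of disclosed links of the chain is at most $B+8M_{\max}/W$. Suppose that $M_{\max}\le BW/8$. This expectation is then at most $H/4$. By Markov's inequality, with probability at least $1/2$ at least $H/2$ links of the chain remain undisclosed. Let $\Sigma$ be the sum of the squared coordinates of $\zs$ owned by links that are never disclosed. Then \eqref{eq:sizes} gives
\[\E[\Sigma]\ge\frac A2\,\chi^2\sum_{i=1}^{H/2}i^2\ge\frac{A\chi^2H^3}{48}\ge\frac{\sigma^2}{27\mu^2AH^3}>7\delta^2.\]

\emph{Step 3: the actual run.} Projecting $\widehat z$ onto $\C$ does not increase its error, so we may assume $\|\widehat z\|\le D$ after enlarging $D$. In the idealized run, call a ROM query or the output \emph{lucky} if one of its coordinates has modulus above $t$ and is owned by a link that is undisclosed at that time. Each of these at most $V+1$ points has at most $D^2/t^2$ coordinates of modulus above $t$. Given the history, a fixed coordinate is owned by an undisclosed link with probability at most $W/(\bar d-W)$. The probability of a lucky point is therefore at most
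\[\frac{(V+1)D^2W}{t^2(\bar d-W)},\]
which tends to zero as $\bar d\to\infty$.

If no point is lucky, the idealized run coincides with the run that uses $f_r$. In that case $\|\widehat z-\zs\|^2\ge\Sigma/4$, because the nonzero coordinates of $\zs$ are at least $\chi\ge2t$. Since $\Sigma\le1600\delta^2$, for large $\bar d$ the mean square error averaged over the random problem exceeds $\delta^2$. It then exceeds $\delta^2$ for some realization, contrary to the hypothesis. We conclude from \eqref{eq:sizes} that
\[M_{\max}>\frac{BW}8\ge\frac{BA}{48p}\ge\frac{cN}{pB^2}.\]

\emph{Step 4: the first bound.} Take now $A=\lfloor N/100\rfloor$ equally likely scenarios with losses $\frac\mu2\|z\|^2-\frac\sigma3(u_i,z)$, where $u_1,\dots,u_A$ are distinct basis vectors drawn uniformly among the first $\bar d$. Let $\chi=\sigma/(3\mu A)$. At $\chi\sum_iu_i$ all the losses agree and their mean is stationary, so this point is $\zs$, and $\|\zs\|^2\le23\delta^2$. Define $t$, $f_r$, the idealized run and $\Sigma$ as before, with a request disclosing only the vector $u_i$ of its scenario. If $M_{\max}\le A/2$, then $\Sigma\ge A\chi^2/2>5\delta^2$. Step 3, with $W$ replaced by $A$, again gives a contradiction. Hence $M_{\max}>A/2\ge cN$.\qed
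\end{pf}

\begin{rmk}
If $N\ge p^{-3/2}/c$, then every $B$ satisfies $B^3\le cN$ or $pB^2\ge1$. Theorem \ref{thm:lower} then gives
\[M_{\max}\ge\frac c2\Big(N+\frac N{pB^2}\Big)\qquad\text{for all }B\ge1.\]
For $\sqrt\kappa\,\bar s\le R\le3/p$, our algorithm uses at most $42R$ batches. Whenever the last term of \eqref{eq:cost} is at most $N$, its gradient count is therefore optimal for that number of batches, up to a factor $O(\log(3/p))$. Likewise, the cost $O(N)$ requires of the order of $p^{-1/2}$ batches, while Theorem \ref{thm:main} attains it with $O(\sqrt\kappa\,\bar s+\sqrt{\log(3/p)/p})$.
\end{rmk}

\section{Conclusions}
Sampling a predicted risk region gives linear convergence for the unsmoothed CVaR, at the accelerated rate of a smooth risk-neutral problem. The saving that importance sampling can bring is governed by the number of iterations: $R$ iterations reduce the gradient cost by a factor of about $R^2$, until the risk-neutral cost is reached.

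Some questions remain open. The bounds differ by the factor $\log(3/p)$ and by the last term of \eqref{eq:cost}, and we have not determined the trade-off when $N^{1/3}\ll B\ll p^{-1/2}$. The results are theoretical, and a practical implementation would need to reduce the number of ROM evaluations and to choose the subspace dimension and the sample sizes from a posteriori tests.

\end{document}
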